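\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\bu{{\mathbf{u}}}
\def\bv{{\mathbf{v}}}
\def\bk{{\mathbf{k}}}
\def\bl{{\mathbf{l}}}
\def\bn{{\mathbf{n}}}
\def\T{{\mathbb{T}}}
\def\cA{{\mathcal{A}}}
\def\cC{{\mathcal{C}}}
\def\im{\operatorname{Im}}

\title{Lower bounds for power spectra of wave functions in arbitrary finite dimensions and the nonexistence of large polyphase Barker arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\phi=\exp(iS/\tau)$ be sampled at the $N=m^d$ points of a large cubic grid, with $d\ge2$. We prove that its power spectrum stays at Hellinger distance at least $cN^{-1/d}$ from any given positive $C^2$ density, however $S$ and $\tau$ are chosen. We also prove that some off-peak aperiodic autocorrelation of $\phi$ has modulus at least $cN^{1/2-1/d}\sqrt{\log N}$, which is within a factor $O(N^{1/d})$ of what random arrays achieve. A unimodular array with bounded off-peak autocorrelations, such as a polyphase Barker array, is shown to have bounded dimension and at most one long side. The proofs combine Jensen's inequality with the near constancy of a winding number.
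\end{abstract}

\noindent\emph{Keywords:} power spectrum; density estimation; wave functions; flat polynomials; Barker arrays; peak sidelobe level; winding number

\smallskip
\noindent\emph{AMS subject classifications:} Primary 42B05, 94A55; Secondary 62G07, 30C10

\section{Introduction}

The power spectrum of the wave function $\phi=\exp(iS/\tau)$, averaged over small sets of frequencies, approaches the density of $\nabla S$ as $\tau\to0$. Gurumoorthy, Rangarajan and Corring \cite{GRC} proved this in every dimension and proposed the spectrum as a density estimator. They left open how fast it can converge when only $N$ samples of $S$ are available. In one dimension the average over a fixed interval has error $O(1/N)$ \cite{GR}. As noted there, this differs from the integrated squared error by which histograms and kernel estimators are judged.

We ask how small the integrated squared error can be in $d$ dimensions, and we allow $S$ and $\tau$ to be redesigned for every $N$. The samples then form an arbitrary \emph{unimodular array}, that is, an array of complex numbers of modulus one.

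For the uniform density this is the classical problem of flat polynomials. Littlewood \cite{Littlewood} asked how close the $L^4$ norm of a polynomial with unimodular coefficients can be to its $L^2$ norm; see \cite{Schmidt13}, and \cite{Katz} for several variables. Kahane \cite{Kahane} constructed such polynomials with asymptotically constant modulus, and Bombieri and Bourgain \cite{BB} improved his error term. A recent preprint \cite{OAflat} obtains asymptotically constant modulus with coefficients $\pm1$. Much less is known in the opposite direction. The autocorrelation between two opposite corners of a unimodular array has modulus one, so the integrated squared error is at least $2N^{-2}$. We know of no better general bound in the literature, and this one leaves room for an error of size $1/N$ in every dimension.

In signal design the same problem is posed for individual autocorrelations. An array is a \emph{Barker array} if all its off-peak autocorrelations have modulus at most one. For entries $\pm1$, Davis, Jedwab and Smith \cite{DJS} proved the conjecture of Alquaddoomi and Scholtz \cite{AS} that $2\times2$ is the only two-dimensional size. Jedwab and Parker \cite{JP} excluded higher dimensions, and the preprint \cite{OAbarker} treats sequences. These results depend on the binary alphabet and on the exact bound one. They do not cover the \emph{polyphase} version, with arbitrary unimodular entries, which Golomb and Scholtz \cite{GS} introduced for sequences. The survey \cite{Schmidt16} describes both versions.

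\subsection{Main Contribution}

Let $\phi$ be a unimodular array on a cubic grid of $N=m^d$ points, with $d\ge2$. Let $P_\phi$ be its normalized power spectrum and $R_\phi$ its aperiodic autocorrelation. For every positive $C^2$ density $P$ on the frequency torus and all large $m$, Theorem~\ref{thm:density} gives
\begin{equation}\label{eq:intro1}
\int\left(\sqrt{P_\phi}-\sqrt P\right)^2d\bu\ \ge\ c\,N^{-2/d}.
\end{equation}
Theorem~\ref{thm:psl} gives
\begin{equation}\label{eq:intro2}
\max_{\bl\ne0}|R_\phi(\bl)|\ \ge\ c\,N^{\frac12-\frac1d}\sqrt{\log N}.
\end{equation}
The constants do not depend on $\phi$, and no regularity of $S$ is assumed. Both theorems are proved for rectangular grids.

The proofs use the gradient of the phase of the \emph{Fourier transform} of $\phi$. For flat polynomials in one variable, the distribution of this gradient was conjectured by Saffari and determined by Erd\'elyi \cite{Erdelyi}. Our observation is that in several variables its mean along parallel lines is topologically constrained, and that the constraint limits the energy on a face of the grid. The tools come from three places. The constancy of winding numbers on a zero-free torus is basic in the theory of amoebas \cite{FPT}. The convexity that we use is that of the Nevanlinna characteristic \cite{Hayman}. The treatment of zeros is an elementary relative of the Jacobian estimates of Ginzburg--Landau theory \cite{JS}.

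\subsection{Significance}

\begin{itemize}
\item By \eqref{eq:intro1}, no choice of phase gives the unsmoothed power spectrum an integrated squared error of smaller order than $N^{-2/d}$. A kernel estimator built from $N$ independent observations has mean integrated squared error $O(N^{-4/(d+4)})$ \cite{Silverman}, which is smaller once $d\ge5$.

\item By \eqref{eq:intro2}, large polyphase Barker squares and cubes do not exist. More generally, any fixed bound on the autocorrelations forces an array to be essentially one-dimensional (Corollary~\ref{cor:barker}).

\item For $d\ge3$ the bound \eqref{eq:intro2} is a power of $N$. Its exponent tends to the exponent $1/2$ of random arrays as $d$ grows. We also obtain power lower bounds in the problems of Littlewood and Kahane in several variables (Corollary~\ref{cor:flat}).
\end{itemize}

\section{Mean Phase Gradient of the Fourier Transform}
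\label{sec:setup}

Let $d\ge2$ and $m_1,\dots,m_d\ge2$, and consider the grid
\[
\Omega=\prod_{i=1}^d\{0,1,\dots,m_i-1\},\qquad N=m_1\cdots m_d .
\]
The first side plays a special role, and any side may be labeled first. We write
\[
m=m_1,\qquad n=m-1,\qquad M=\max_{i\ge2}m_i,\qquad \frac1q=1-\frac1{d-1},
\]
so that $q=\infty$ when $d=2$. Integrals, norms and measures of sets on $\T=\mathbb R/2\pi\mathbb Z$ and its powers refer to normalized Lebesgue measure.

For a unimodular array $\phi$ on $\Omega$, extended by zero, define
\[
F(\bu)=\frac1{\sqrt N}\sum_{\bk}\phi(\bk)e^{i\bk\cdot\bu},\qquad
P_\phi=|F|^2,\qquad
R_\phi(\bl)=\sum_\bk\phi(\bk+\bl)\overline{\phi(\bk)} .
\]
The opposite sign in the exponent would only reflect $\bu$. Split $\bu=(t,\bv)\in\T\times\T^{d-1}$, and call $\T\times\{\bv\}$ the \emph{fiber} over $\bv$. By Parseval's theorem,
\begin{equation}\label{eq:slices}
F(t,\bv)=\sum_{j=0}^nF_j(\bv)e^{ijt},\qquad \int|F_j(\bv)|^2\,d\bv=\frac1m .
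\end{equation}
The functions $F_0$ and $F_n$ are the transforms of two opposite faces of the array.

Fix a positive density $P\in C^2(\T^d)$ and put
\[
\rho=\tfrac12\min\sqrt P,\qquad K=\|P\|_\infty+\|\partial_t^2P\|_\infty .
\]
The letters $C,c$ denote positive constants that depend only on $\rho$ and $K$, and $C_d,c_d$ may also depend on $d$. The errors to be estimated are
\[
E=|F|-\sqrt P,\qquad \eta=\|E\|_{L^2(\T^d)},\qquad \eta_\bv=\|E(\cdot,\bv)\|_{L^2(\T)} .
\]
We call $\eta$ the Hellinger distance between $P_\phi$ and $P$. On the set $\cA=\{|F|<\rho\}$ we have $|E|\ge\rho$, so
\begin{equation}\label{eq:A}
|\cA|\le\eta^2/\rho^2 .
\end{equation}

Choose a smooth nondecreasing function $\chi$ that equals $0$ on $[0,\rho/2]$ and $1$ on $[\rho,\infty)$, with $\chi'\le4/\rho$. The \emph{mean phase gradient} on the fiber over $\bv$ is
\begin{equation}\label{eq:w}
w(\bv)=\int_\T\chi(|F|)\,\im\frac{\partial_tF}{F}\,dt ,
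\end{equation}
where the integrand is zero near the zeros of $F$. The function $w$ is smooth. On a fiber that misses $\cA$, it is the winding number of $F$ around the origin.

We make one normalization. Put $\bn=(m_1-1,\dots,m_d-1)$. The reversed array $\phi^*(\bk)=\overline{\phi(\bn-\bk)}$ has transform $e^{i\bn\cdot\bu}\overline F$, so it has the same power spectrum and autocorrelation as $\phi$. Its mean phase gradient $w^*$ satisfies $w+w^*=n\int\chi(|F|)\,dt$. Replacing $\phi$ by $\phi^*$ if necessary, we assume from now on that
\begin{equation}\label{eq:mean}
\int w(\bv)\,d\bv\ \ge\ \frac n2\,(1-|\cA|).
\end{equation}
The \emph{deficit} of a fiber is
\[
\delta(\bv)=\max\left\{0,\ \frac12-\frac{w(\bv)}n\right\}.
\]
Finally, for $\lambda>1$ we continue trigonometric polynomials in $t$ off the real axis by
\[
T_\lambda\Big(\sum_{|l|\le n}h_le^{ilt}\Big)=\sum_{|l|\le n}\lambda^{l/n}h_le^{ilt}.
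\]

The next three lemmas are proved in Appendix~\ref{app:lemmas}. The first says that a large mean phase gradient forces the constant term on a fiber to be small.

\begin{lemma}[Fiber Lemma]\label{lem:fiber}
For every $\bv$ and every $\lambda>1$,
\[
|F_0(\bv)|\le2\,\lambda^{-w(\bv)/n}\Big(\rho^{-1}\|T_\lambda P_\phi(\cdot,\bv)\|_1+\|F(\cdot,\bv)\|_2\Big).
\]
\end{lemma}

The second determines how large $\lambda$ may usefully be taken.

\begin{lemma}[Continuation Lemma]\label{lem:cont}
For every $\bv$ and every $\lambda>1$,
\[
\|T_\lambda P_\phi(\cdot,\bv)\|_1\le C\left(1+\lambda m^{-2}+\lambda\eta_\bv+\lambda\eta_\bv^2\right).
\]
If $P\equiv1$, the term $\lambda m^{-2}$ may be omitted.
\end{lemma}

The third shows that few fibers have a noticeable deficit. It is essential that the bound is quadratic in $\eta$.

\begin{lemma}[Rigidity Lemma]\label{lem:rigid}
The deficit satisfies
\[
\|\delta\|_{L^1(\T^{d-1})}\le C\,d\,M\eta^2
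\qquad\text{and}\qquad
\|\delta\|_{L^q(\T^{d-1})}\le C_d\,M\eta^2 .
\]
\end{lemma}

\section{Distance between the Power Spectrum and a Density}

\begin{theorem}\label{thm:density}
There is an $m_0$, depending only on $\rho$ and $K$, such that every unimodular array with $m\ge m_0$ satisfies
\begin{equation}\label{eq:main}
\int_{\T^d}\left(\sqrt{P_\phi}-\sqrt P\right)^2d\bu\ \ge\ c_d\min\left\{\frac1{m^2},\ \frac{m^{1/(d-1)}}{mM\log m}\right\}.
\end{equation}
If $P\equiv1$, one may take $m_0=2$. On a cubic grid with $m\ge m_0$,
\[
\int_{\T^d}\left(\sqrt{P_\phi}-\sqrt P\right)^2d\bu\ge c_dN^{-2/d}
\qquad\text{and}\qquad
\int_{\T^d}(P_\phi-P)^2\,d\bu\ge c_dN^{-2/d}.
\]
\end{theorem}

\subsection{Brief exposition of the result}

Take $P\equiv1$ and a cubic grid. The coefficient of $e^{int}$ in $P_\phi$ is $F_n\overline{F_0}$. Each factor has norm $m^{-1/2}$, so one might expect the product to have size $1/m$. This fails, because the two faces can occupy different frequencies. For example, a constant first row and an alternating last row have all cross-correlations bounded by one. The interior of the array must therefore enter the proof.

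Suppose that $|F|=1+O(\epsilon)$ on a fiber and that $F$ winds $w$ times along it. The corresponding polynomial has $w$ zeros in the unit disc. Flatness keeps them inside a circle of radius about $\epsilon^{1/n}$, so Jensen's formula gives $|F_0|\le C\epsilon^{w/n}$. In the same way, $|F_n|\le C\epsilon^{1-w/n}$. One of the two is thus $O(\sqrt\epsilon)$.

If $F$ has no zeros on the torus, then $w$ is the same on all fibers. The \emph{same} face is then small at every $\bv$, and \eqref{eq:slices} gives $\epsilon\ge c/m$. If $F$ has zeros, then $w$ can vary, but the zeros contribute to the error. The Rigidity Lemma shows that this contribution exceeds what is saved.

\subsection{Formal Proof of Theorem~\ref{thm:density}}

For $\lambda\ge e$, define the set of exceptional fibers
\[
\cC_\lambda=\{\bv:\ \delta(\bv)>1/\log\lambda\}.
\]
We bound $|F_0(\bv)|$ in two cases.

\medskip
\noindent\textbf{case (i):} $\bv\notin\cC_\lambda$ and $\eta_\bv\le1$. Here $\lambda^{-w(\bv)/n}\le\lambda^{\delta(\bv)-1/2}\le e\lambda^{-1/2}$ and $\|F(\cdot,\bv)\|_2\le\sqrt K+1$. Lemma~\ref{lem:fiber} gives
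\begin{equation}\label{eq:case1}
|F_0(\bv)|^2\le\frac C\lambda\left(1+\|T_\lambda P_\phi(\cdot,\bv)\|_1^2\right).
\end{equation}
By Lemma~\ref{lem:cont}, the right side is at most $C(\lambda^{-1}+\lambda m^{-4}+\lambda\eta_\bv^2)$.

\medskip
\noindent\textbf{case (ii):} $\bv\in\cC_\lambda$ or $\eta_\bv>1$. Bessel's inequality gives
\begin{equation}\label{eq:case2}
|F_0(\bv)|^2\le\|F(\cdot,\bv)\|_2^2\le2K+2\eta_\bv^2\le C\left(\mathbf 1_{\cC_\lambda}(\bv)+\eta_\bv^2\right).
\end{equation}

\medskip
Integrate over $\bv$ and use \eqref{eq:slices}. For a constant $C_0\ge1$ that does not depend on $\lambda$,
\begin{equation}\label{eq:master}
\frac1m=\int|F_0|^2\,d\bv\le C_0\left(\frac1\lambda+\frac\lambda{m^4}+\lambda\eta^2+|\cC_\lambda|\right).
\end{equation}
Choose $\lambda=4C_0m$ and let $m\ge m_0=4C_0$. The first two terms on the right then contribute at most $1/(4m)$ each. If $P\equiv1$, the second term is absent and no restriction on $m$ is needed. It follows that $\lambda\eta^2+|\cC_\lambda|\ge2/\lambda$, and hence
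\begin{equation}\label{eq:dichotomy}
\eta\ge\frac1\lambda\qquad\text{or}\qquad|\cC_\lambda|\ge\frac1\lambda .
\end{equation}

The first alternative gives $\eta^2\ge c/m^2$. Under the second, the definition of $\cC_\lambda$ gives $\|\delta\|_q\ge\lambda^{-1/q}/\log\lambda$, also when $q=\infty$. Lemma~\ref{lem:rigid} then yields
\begin{equation}\label{eq:vortex}
\eta^2\ \ge\ \frac{c_d\,\lambda^{-1/q}}{M\log\lambda}\ \ge\ c_d\,\frac{m^{1/(d-1)}}{mM\log m}.
\end{equation}
This proves \eqref{eq:main}.

On a cubic grid $M=m$ and $m^{1/(d-1)}\ge c_d\log m$, so $\eta^2\ge c_dm^{-2}$. The bound on the integrated squared error follows from $|P_\phi-P|=|E|\,(|F|+\sqrt P)\ge2\rho|E|$. \hfill$\square$

\begin{corollary}\label{cor:flat}
Let $d\ge2$ and $m\ge2$, and let $p(\mathbf z)=\sum\phi(\bk)\mathbf z^\bk$ have unimodular coefficients indexed by $\{0,\dots,m-1\}^d$. On the unit torus,
\[
\|p\|_4^4-\|p\|_2^4\ge c_d\,m^{2d-2},\qquad
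\|p\|_1\le\Big(1-\frac{c_d}{m^2}\Big)\|p\|_2,\qquad
\max\big||p|-\|p\|_2\big|\ge c_d\,m^{\frac d2-1}.
\]
In particular, the merit factor $\|p\|_2^4/(\|p\|_4^4-\|p\|_2^4)$ is at most $C_dm^2$.
\end{corollary}

\begin{proof}
Take $P\equiv1$ and note that $p=\sqrt N F$. We have $\|F\|_4^4-1=\|P_\phi-1\|_2^2\ge\eta^2$, $\|F\|_1=1-\eta^2/2$ and $\max|E|\ge\eta$.
\end{proof}

\section{Relation between the power spectrum and the autocorrelation formulations}
\label{sec:psl}

In this section $P\equiv1$, so constants without a subscript are absolute. The autocorrelations are, up to the factor $N$, the Fourier coefficients of the power spectrum:
\[
P_\phi(\bu)=1+\frac1N\sum_{\bl\ne0}R_\phi(\bl)e^{i\bl\cdot\bu}.
\]
The \emph{peak sidelobe level} of $\phi$ is $B=\max_{\bl\ne0}|R_\phi(\bl)|$. By Parseval's theorem,
\begin{equation}\label{eq:etaB}
\eta^2\le\|P_\phi-1\|_2^2\le B^2\prod_{i=1}^d\frac{2m_i-1}{m_i^2}\le\frac{2^dB^2}N .
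\end{equation}
Together with Theorem~\ref{thm:density}, this gives $B\ge c_dm^{d/2-1}$ on a cubic grid. For $d=2$ that is only a constant. However, $T_\lambda$ gives nearly full weight to only a fraction $1/\log\lambda$ of the shifts, and this gains an unbounded factor.

\begin{theorem}\label{thm:psl}
Every unimodular array satisfies
\begin{equation}\label{eq:psl}
B^2\ \ge\ c_d\,N\min\left\{\frac{\log m}{m^2},\ \frac{m^{1/(d-1)}}{mM\log m}\right\}.
\end{equation}
On a cubic grid, $B\ge c_d\,m^{\frac d2-1}\sqrt{\log m}$.
\end{theorem}

\begin{proof}
For $\lambda\ge e$, put
\[
\sigma_\bv=\lambda^{-1}\|T_\lambda(P_\phi-1)(\cdot,\bv)\|_2,\qquad
\sigma^2=\int\sigma_\bv^2\,d\bv=\frac1{N^2}\sum_{\bl\ne0}|R_\phi(\bl)|^2\lambda^{-2(n-l_1)/n}.
\]
Then $\|T_\lambda P_\phi(\cdot,\bv)\|_1\le1+\lambda\sigma_\bv$. Insert this in \eqref{eq:case1}, use \eqref{eq:case2} on the remaining fibers, and integrate. For an absolute constant $C_1\ge1$,
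\[
\frac1m\le C_1\left(\frac1\lambda+\lambda\sigma^2+\eta^2+|\cC_\lambda|\right).
\]
With $\lambda=4C_1m$ this reads $\lambda\sigma^2+\eta^2+|\cC_\lambda|\ge3/\lambda$. One of the three terms is therefore at least $1/\lambda$.

Suppose that it is the first, so that $\sigma^2\ge c/m^2$. For each $l_1$ there are at most $2^{d-1}N/m$ shifts with nonzero autocorrelation. Also
\[
\sum_{l_1\le n}\lambda^{-2(n-l_1)/n}=\frac1{1-\lambda^{-2/n}}\le1+\frac n{2\log\lambda}\le\frac{2m}{\log m}.
\]
Hence $\sigma^2\le2^dB^2/(N\log m)$, and $B^2\ge c_dNm^{-2}\log m$.

If $\eta^2\ge1/\lambda$, then \eqref{eq:etaB} gives $B^2\ge c_dN/m\ge c_dNm^{-2}\log m$.

If $|\cC_\lambda|\ge1/\lambda$, then \eqref{eq:vortex} holds as before, and \eqref{eq:etaB} gives the second bound in \eqref{eq:psl}.

The statement for cubic grids follows from $m^{1/(d-1)}\ge c_d\log^2m$.
\end{proof}

\begin{corollary}\label{cor:barker}
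For every $B_0$ there is an $L$ with the following property. If a unimodular array of any dimension, with all sides at least two, has peak sidelobe level at most $B_0$, then
\[
N\le L\max_im_i .
\]
In particular, polyphase Barker arrays have bounded dimension, and all their sides except the longest are bounded.
\end{corollary}

\begin{proof}
We first bound the dimension. Let $d\ge3$ and order the sides so that $m=m_1\le\dots\le m_d=M$. The second alternative in \eqref{eq:dichotomy} implies $\|\delta\|_1\ge1/(\lambda\log\lambda)$. By the $L^1$ bound of Lemma~\ref{lem:rigid}, both alternatives give
\[
\eta^2\ge\frac c{d\,mM\log m}
\]
with an absolute constant. In \eqref{eq:etaB}, bound the factors with $i=1,2,d$ by $2/m$, $2/m$ and $2/M$, and all others by $3/4$. This gives
\[
\eta^2\le\frac{8B_0^2}{m^2M}\Big(\frac34\Big)^{d-3}.
\]
Since $\log m\le m$, we obtain $(4/3)^{d-3}\le CB_0^2d$. So $d$ is bounded in terms of $B_0$.

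Now let $d\ge2$ and label the second longest side first. Then $N\ge mM\ge m^2$, and Theorem~\ref{thm:psl} gives
\[
B_0^2\ge c_d\min\left\{\log m,\ m^{1/(d-1)}/\log m\right\}.
\]
Hence $m$ is bounded as well, and so is $N/M\le m^{d-1}$.
\end{proof}

\section{Discussion}

On a cubic grid, the least possible integrated squared error is at least of order $N^{-2/d}$. For the uniform density it is at most of order $N^{-1/(2d)}$. This follows by taking tensor products of the chirp $e^{\pi ik^2/m}$, whose normalized transform has $\|F\|_4^4=1+O(m^{-1/2})$ \cite[Theorem 1]{Schmidt13}. The optimal exponent of $N$ is therefore of exact order $1/d$. These statements concern the spectrum itself and do not limit the accuracy of its averages over fixed bins.

Random signs have $B\le C_d\sqrt{N\log N}$ with positive probability, by Hoeffding's inequality and a union bound, as in \cite{MM}. The least peak sidelobe level thus has exponent between $\frac12-\frac1d$ and $\frac12$.

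We have not determined either exponent exactly for unimodular arrays. Appendix~\ref{app:faces} shows that \eqref{eq:main} is sharp, up to the logarithm in its second term, under the hypotheses that the proof uses. A power improvement would need more of the unimodularity of $\phi$ than the energy on its faces. The method also needs a second frequency variable, and it does not decide whether long polyphase Barker \emph{sequences} exist.

\appendix
\section{Proof of Lemmas}
\label{app:lemmas}

\noindent\emph{1. Proof of Fiber Lemma}

\begin{proof}
Define a regularized logarithm on $\mathbb C$ by
\[
\Lambda(\zeta)=\log\rho+\int_\rho^{|\zeta|}\chi(r)\,\frac{dr}r .
\]
It is smooth, and it is subharmonic because $\Delta\Lambda=\chi'(|\zeta|)/|\zeta|\ge0$. Moreover,
\begin{equation}\label{eq:Lambda}
\log(\rho/2)\le\Lambda(\zeta)\le\log\max\{|\zeta|,\rho\}.
\end{equation}

Fix $\bv$ and put $f(z)=\sum_{j=0}^nF_j(\bv)z^j$. We may assume that $f(0)\ne0$. The function $\Lambda(f(e^{s+it}))$ is smooth and subharmonic in $(s,t)$, and periodic in $t$. Its mean
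\[
g(s)=\int_\T\Lambda(f(e^{s+it}))\,dt
\]
is therefore convex. Away from the zeros of $f$, the Cauchy--Riemann equations give $\partial_s\log|f|=\partial_t\arg f$. Hence $g'(0)=w(\bv)$. Take $s=(\log\lambda)/n$. From $g(s)\ge g(0)+sg'(0)$ and \eqref{eq:Lambda},
\begin{equation}\label{eq:outside}
\log(\rho/2)+s\,w(\bv)\le\int_\T\log\max\{|f(e^{s+it})|,\rho\}\,dt .
\end{equation}
Jensen's inequality on the reflected circle gives
\begin{equation}\label{eq:inside}
\log|f(0)|\le\int_\T\log|f(e^{-s+it})|\,dt .
\end{equation}
Multiplying out the two polynomials shows that
\[
f(e^{s+it})\,\overline{f(e^{-s+it})}=T_\lambda P_\phi(t,\bv).
\]
Add \eqref{eq:outside} and \eqref{eq:inside}, and use the concavity of the logarithm:
\begin{align*}
\log\Big(\frac\rho2\,|f(0)|\,\lambda^{w(\bv)/n}\Big)
&\le\int_\T\log\max\left\{|T_\lambda P_\phi(t,\bv)|,\ \rho|f(e^{-s+it})|\right\}dt\\
&\le\log\Big(\|T_\lambda P_\phi(\cdot,\bv)\|_1+\rho\|F(\cdot,\bv)\|_2\Big).
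\end{align*}
Since $f(0)=F_0(\bv)$, this is the assertion.
\end{proof}

\noindent\emph{2. Proof of Continuation Lemma}

\begin{proof}
Let $h$ be a trigonometric polynomial of degree at most $n$. The frequencies $l-n$ of $e^{-int}h$ are nonpositive. Convolution with the Poisson kernel of radius $\lambda^{-1/n}$ multiplies the corresponding coefficients by $\lambda^{l/n-1}$. Therefore
\begin{equation}\label{eq:poisson}
\|T_\lambda h\|_1\le\lambda\|h\|_1 .
\end{equation}

Fix $\bv$. Let $p_l$ be the Fourier coefficients of $P(\cdot,\bv)$, and put $Q=\sum_{|l|\le n}p_le^{ilt}$. Since $\sum(1+|l|)^4|p_l|^2\le C$, we have $\|P(\cdot,\bv)-Q\|_2\le Cm^{-2}$ and
\[
\|T_\lambda Q\|_2\le C\max_{0\le l\le n}\frac{\lambda^{l/n}}{(1+l)^2}=C\max\{1,\lambda m^{-2}\}.
\]
The maximum is attained at an endpoint because the expression is log-convex in $l$.

We also have $|P_\phi-P|\le2\sqrt K|E|+E^2$. Apply \eqref{eq:poisson} to $h=P_\phi(\cdot,\bv)-Q$ to get
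\[
\|T_\lambda h\|_1\le\lambda\left(2\sqrt K\eta_\bv+\eta_\bv^2+Cm^{-2}\right).
\]
Adding the bounds for $T_\lambda Q$ and $T_\lambda h$ proves the lemma. If $P\equiv1$, then $Q=T_\lambda Q=1$ and the terms containing $m^{-2}$ do not arise.
\end{proof}

\noindent\emph{3. Proof of Rigidity Lemma}

\begin{proof}
Write $\partial_j=\partial/\partial u_j$, so that $\partial_1=\partial_t$. Near a point where $F\ne0$, write $F=re^{i\alpha}$. For $j\ge2$,
\[
\partial_j\big(\chi(r)\partial_t\alpha\big)-\partial_t\big(\chi(r)\partial_j\alpha\big)
=\chi'(r)\,(\partial_jr\,\partial_t\alpha-\partial_tr\,\partial_j\alpha)
=\frac{\chi'(r)}r\,\im\big(\overline{\partial_jF}\,\partial_tF\big).
\]
The functions $\chi(r)\partial_t\alpha$ and $\chi(r)\partial_j\alpha$ are globally defined and smooth, and they vanish near the zeros of $F$. Integration in $t$ removes the second term on the left. Since $\chi'(r)/r$ is at most $8/\rho^2$ and vanishes outside $\cA$,
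\begin{equation}\label{eq:jacobian}
\|\partial_jw\|_1\le\frac8{\rho^2}\int_\cA|\partial_jF|\,|\partial_tF|\,d\bu .
\end{equation}

We now use the interpolation formula of M.~Riesz \cite[Chapter X, \S3]{Zygmund}. For each $D\ge1$ there are shifts $t_\nu$ and real weights $\gamma_\nu$, with $\sum|\gamma_\nu|=1$, such that
\[
h'(t)=D\sum_{\nu=1}^{2D}\gamma_\nu h(t+t_\nu)
\]
for every trigonometric polynomial $h$ of degree at most $D$. Apply this in the variable $u_j$, for any $1\le j\le d$, and use $|F|\le\sqrt K+|E|$. We obtain
\[
|\partial_jF|\le(m_j-1)\big(\sqrt K+E_j\big),
\]
where $E_j$ is a convex combination of translates of $|E|$. Thus $\|E_j\|_2\le\eta$, and \eqref{eq:A} gives
\[
\|\mathbf 1_\cA\,\partial_jF\|_2\le(m_j-1)\big(\sqrt{K|\cA|}+\eta\big)\le C(m_j-1)\eta .
\]
By \eqref{eq:jacobian} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:variation}
\|\partial_jw\|_1\le C\,nM\eta^2\qquad(2\le j\le d).
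\end{equation}

Let $\bar w$ be the mean of $w$. Averaging in one variable at a time gives
\[
\|w-\bar w\|_1\le2\pi\sum_{j\ge2}\|\partial_jw\|_1 .
\]
The Sobolev--Poincar\'e inequality on $\T^{d-1}$ gives
\[
\|w-\bar w\|_q\le C_d\sum_{j\ge2}\|\partial_jw\|_1 .
\]
For $d=2$ the latter is the fundamental theorem of calculus. Finally, \eqref{eq:mean} implies $\delta\le\frac12|\cA|+|w-\bar w|/n$. Both assertions now follow from \eqref{eq:A} and \eqref{eq:variation}.
\end{proof}

\section{Energy on the boundary and sharpness}
\label{app:faces}

Unimodularity was used only through the energy on two opposite faces. Let $P\equiv1$, and let $\phi$ be any complex array with $\|F\|_2=1$ and
\[
\|F_0\|_2^2\ge\mu,\qquad\|F_n\|_2^2\ge\mu,\qquad 0<\mu\le\tfrac12 .
\]
The inequality in \eqref{eq:master} still holds, and its left side is at least $\mu$. The choice $\lambda=4C_0/\mu$ gives
\begin{equation}\label{eq:general}
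\eta^2\ge c_d\min\left\{\mu^2,\ \frac{\mu^{1/q}}{M\log(1/\mu)}\right\}.
\end{equation}
The same change in Section~\ref{sec:psl} extends its results to arrays with $a\le|\phi|\le1$, with constants depending on $a>0$.

Both terms in \eqref{eq:general} are needed. Let $n$ be even, let $m_2=\dots=m_d=M$, and let $\mu$ be small. For the first term take
\[
F=\frac{b+e^{int/2}-b\,e^{int}}{\sqrt{1+2b^2}},\qquad \mu=\frac{b^2}{1+2b^2}.
\]
Then $P_\phi=1-2\mu\cos nt$, so $\eta^2\le2\mu^2$.

For the second term we may suppose that $\mu^{1/q}/M\le\mu^2$. Take disjoint cubes $U,V\subset\T^{d-1}$ of measure $2\mu$. The function
\[
\mathbf 1_U(\bv)+e^{int}\mathbf 1_V(\bv)+e^{int/2}\big(1-\mathbf 1_U(\bv)-\mathbf 1_V(\bv)\big)
\]
has modulus one. Convolve it in $\bv$ with a product of Jackson kernels of degree less than $M/2$. These are probability kernels with first absolute moment $O(1/M)$, and the cubes have perimeter at most $C_d\mu^{1/q}$. The change therefore has squared $L^2$ norm at most $C_d\mu^{1/q}/M$. After shifting frequencies and normalizing, we obtain an admissible array with $\eta^2\le C_d\mu^{1/q}/M$. So \eqref{eq:general} is sharp up to the logarithm.

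On a cubic grid, the rate $\eta\asymp1/m$ is even attained by arrays whose entries are at most a power of $\log m$. We use the sequences of Huffman \cite{Huffman} with a random choice of zeros. Let $r=n^{-1/n}$, let $\omega$ range over the $n$th roots of unity, and let $I$ be a uniformly random set of these roots. Put
\[
b_\omega(z)=\frac{r-\omega z}{1-r\omega z},\qquad f(z)=\Big(1-\frac{z^n}n\Big)\prod_{\omega\in I}b_\omega(z).
\]
Since $\prod_\omega(1-r\omega z)=1-z^n/n$, the function $f$ is a polynomial of degree $n$. It satisfies $|f|=1+O(1/n)$ on the unit circle. Its end coefficients have moduli $r^{|I|}$ and $r^{n-|I|}$, and both are $(1+o(1))n^{-1/2}$ with probability tending to one.

For the other coefficients we use the identities
\[
1+b_\omega=\frac{(1+r)(1-\omega z)}{1-r\omega z},\qquad 1-b_\omega=\frac{(1-r)(1+\omega z)}{1-r\omega z}.
\]
By the first, the expectation of $f$ is $\big(\frac{1+r}2\big)^n(1-z^n)$, so the interior coefficients have mean zero. By the second, changing the status of one root changes each coefficient by at most $2\|1-b_\omega\|_1\le Cn^{-1}\log^2n$. The bounded differences inequality \cite{McDiarmid} states that a real function of $n$ independent variables, with differences at most $\kappa$, deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(n\kappa^2))$. Hence, with probability tending to one, all coefficients of $f$ are $O(n^{-1/2}\log^{5/2}n)$.

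The normalized $d$-fold tensor product of $f$ then has $|\phi|\le C_d\log^{5d/2}m$, energy $(1+o(1))/m$ on every face, and $\eta\le C_d/m$.

\begin{thebibliography}{99}

\bibitem{AS}
{\sc S.~Alquaddoomi and R.~A. Scholtz}, {\em On the nonexistence of Barker arrays and related matters}, IEEE Trans. Inform. Theory, 35 (1989), pp.~1048--1057.

\bibitem{BB}
{\sc E.~Bombieri and J.~Bourgain}, {\em On Kahane's ultraflat polynomials}, J. Eur. Math. Soc., 11 (2009), pp.~627--703.

\bibitem{DJS}
{\sc J.~A. Davis, J.~Jedwab, and K.~W. Smith}, {\em Proof of the Barker array conjecture}, Proc. Amer. Math. Soc., 135 (2007), pp.~2011--2018.

\bibitem{Erdelyi}
{\sc T.~Erd\'elyi}, {\em The phase problem of ultraflat unimodular polynomials: the resolution of the conjecture of Saffari}, Math. Ann., 321 (2001), pp.~905--924.

\bibitem{FPT}
{\sc M.~Forsberg, M.~Passare, and A.~Tsikh}, {\em Laurent determinants and arrangements of hyperplane amoebas}, Adv. Math., 151 (2000), pp.~45--70.

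\bibitem{GS}
{\sc S.~W. Golomb and R.~A. Scholtz}, {\em Generalized Barker sequences}, IEEE Trans. Inform. Theory, 11 (1965), pp.~533--537.

\bibitem{GR}
{\sc K.~S. Gurumoorthy and A.~Rangarajan}, {\em Error bounds for gradient density estimation computed from a finite sample set using the method of stationary phase}, arXiv:1404.1147 (2014).

\bibitem{GRC}
{\sc K.~S. Gurumoorthy, A.~Rangarajan, and J.~Corring}, {\em Gradient density estimation in arbitrary finite dimensions using the method of stationary phase}, arXiv:1211.3038 (2012).

\bibitem{Hayman}
{\sc W.~K. Hayman}, {\em Meromorphic functions}, Clarendon Press, Oxford, 1964.

\bibitem{Huffman}
{\sc D.~A. Huffman}, {\em The generation of impulse-equivalent pulse trains}, IRE Trans. Inform. Theory, 8 (1962), pp.~S10--S16.

\bibitem{JP}
{\sc J.~Jedwab and M.~G. Parker}, {\em There are no Barker arrays having more than two dimensions}, Des. Codes Cryptogr., 43 (2007), pp.~79--84.

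\bibitem{JS}
{\sc R.~L. Jerrard and H.~M. Soner}, {\em The Jacobian and the Ginzburg--Landau energy}, Calc. Var. Partial Differential Equations, 14 (2002), pp.~151--191.

\bibitem{Kahane}
{\sc J.-P. Kahane}, {\em Sur les polyn\^omes \`a coefficients unimodulaires}, Bull. London Math. Soc., 12 (1980), pp.~321--342.

\bibitem{Katz}
{\sc D.~J. Katz}, {\em Asymptotic $L^4$ norm of polynomials derived from characters}, arXiv:1205.1069 (2012).

\bibitem{Littlewood}
{\sc J.~E. Littlewood}, {\em On polynomials $\sum^n\pm z^m$, $\sum^ne^{\alpha_mi}z^m$, $z=e^{\theta i}$}, J. London Math. Soc., 41 (1966), pp.~367--376.

\bibitem{McDiarmid}
{\sc C.~McDiarmid}, {\em On the method of bounded differences}, in Surveys in Combinatorics, Cambridge University Press, Cambridge, 1989, pp.~148--188.

\bibitem{MM}
{\sc J.~W. Moon and L.~Moser}, {\em On the correlation function of random binary sequences}, SIAM J. Appl. Math., 16 (1968), pp.~340--343.

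\bibitem{OAbarker}
{\sc OpenAI}, {\em The circulant Hadamard conjecture}, preprint, github.com/openai/math, September 2026.

\bibitem{OAflat}
{\sc OpenAI}, {\em Ultraflat real Littlewood polynomials}, preprint, github.com/openai/math, October 2026.

\bibitem{Schmidt13}
{\sc K.-U. Schmidt}, {\em On a problem due to Littlewood concerning polynomials with unimodular coefficients}, arXiv:1302.2766 (2013).

\bibitem{Schmidt16}
{\sc K.-U. Schmidt}, {\em Sequences with small correlation}, arXiv:1602.03722 (2016).

\bibitem{Silverman}
{\sc B.~W. Silverman}, {\em Density estimation for statistics and data analysis}, Chapman and Hall, London, 1986.

\bibitem{Zygmund}
{\sc A.~Zygmund}, {\em Trigonometric series}, vol.~II, Cambridge University Press, Cambridge, 2nd~ed., 1959.

\end{thebibliography}

\end{document}
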